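\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mc}{\mathcal}

\title{The number of preemption intervals in a duopoly\\ where the follower may imitate or innovate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper counts the intervals of demand on which it is better to lead than to follow in the duopoly investment game of Dahl and Stokkereit. The leader's investment reveals the profit rate of one of two technologies, which we allow to take $n\geq2$ values. The follower can imitate at a discount or try the other technology. We fix the demand process, the interest rate and the imitation discount, and let $N_n$ be the largest number of preemption intervals over all such profit distributions and all monopoly benefits. We prove that $2n-2\leq N_n\leq 3n-3$ and that both bounds are sharp. If the imitation discount is small, then $N_n=2n-2$ for all $n$. On the other hand, there is a market, with low volatility and cheap imitation, in which $N_n=3n-3$ for all $n$. In the examples attaining the bounds, any two preemption intervals are separated by demand levels at which immediate investment is never a best reply. Three intervals can occur even in the original game with two equally likely profit rates.
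\end{abstract}

\section{Introduction}

This paper asks how many times the advantage of moving first can vanish and return as market demand grows. In the classic investment duopoly, which goes back to Fudenberg and Tirole~\cite{FT}, the states at which the leader is better off than the follower form one interval, the preemption region.

The question is motivated by Dahl and Stokkereit~\cite{DS}. In their game, the leader's investment reveals whether a technology has high or low profit, and the follower then chooses between imitating it and trying a second technology. The follower may hesitate between these alternatives, and this can create a second preemption interval. Dahl and Stokkereit mention the extension to $n$ profit levels, and expect it to become unwieldy as $n$ grows~\cite[Remark~2.1]{DS}.

We find the exact worst case of this extension. With $n\geq2$ profit levels there are never more than $3n-3$ preemption intervals. There is a single market in which this number is reached for every $n$, by a suitable profit distribution and monopoly benefit. In every market, one can reach $2n-2$ in the same way, and no more is possible when the imitation discount is small. If the follower can only imitate, there are at most $n$ intervals.

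The bound $3n-3$ holds because each profit level gives the follower at most three investment thresholds. The difficulty lies in attaining it. The three thresholds are tied to each other, and a new profit level brings only two parameters, its size and its probability, with which three new intervals must be created. We construct a market in which all three thresholds of one profit level lie at points where the payoffs of leader and follower are tangent in a limiting model. That profit level can then be split as many times as we like.

\subsection{Literature overview}

Equilibria of stochastic preemption games are constructed by Thijssen et al.~\cite{THK}, Riedel and Steg~\cite{RS} and Steg~\cite{Steg1}. The last of these allows first and second mover advantages to alternate arbitrarily, taking the payoffs as given. Hoppe and Lehmann-Grube~\cite{HL} allow the leader's payoff to have several peaks in a deterministic game. Our question is how much alternation a given investment model can produce. Steg~\cite{Steg2} studies the preemption region in general models without spillovers, and gives criteria for it to be empty.

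Second mover advantages from information or cheaper imitation appear in Hoppe~\cite{Hoppe} and Femminis and Martini~\cite{FM}. Dai et al.~\cite{DJW} show that a cost advantage for the follower can divide the demand axis into five regions, of which one is a preemption region. The closest work is~\cite{DS}, where there are two preemption intervals. We are not aware of an earlier sharp count in a model of this kind.

The form of the follower's optimal policy is due to D\'ecamps et al.~\cite{DMV}, and its use in this game to~\cite{DS}. We recall it with a short verification, since we need explicit expressions for the thresholds.

\subsection{Structure of the paper}

Section~\ref{sec:model} sets up the model. In Section~\ref{sec:payoffs}, we compute the payoffs and give an example with two profit levels and three preemption intervals. Section~\ref{sec:count} contains the constructions, the main result (Theorem~\ref{thm:main}) and its consequences for the timing of investment. Section~\ref{sec:conclusion} concludes.

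\section{The model}
\label{sec:model}

We use the model of~\cite{DS}, with $n\geq2$ profit levels. Demand follows
\[
dZ_t=\alpha Z_t\,dt+\sigma Z_t\,dB_t,
\]
where $B$ is a Brownian motion, $\sigma>0$ and $0\leq\alpha<r$, and $r$ is the interest rate. Each of two firms can invest once, in one of two technologies. The profit rates of the technologies are independent of each other and of $B$. Both are distributed as a random variable $\pi$ with $n$ positive values. A firm earns nothing before it invests, and its profit rate times $Z_t$ afterwards.

The leader pays $\mc I>0$, and the profit rate of its technology becomes public. It receives an additional flow $\xi Z_t$, $\xi>0$, until the follower invests. The follower can imitate at cost $(1-\theta)\mc I$, where $0<\theta<1$, or innovate by adopting the other technology at cost $\mc I$. We call $(\alpha,\sigma,r,\theta)$ the \emph{market}.

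Let $L(z)$ and $F(z)$ be the expected payoffs of the leader and of an optimally acting follower when the first investment is made at demand $z$. The \emph{preemption intervals} are the connected components of $\{z>0: L(z)>F(z)\}$. For a given market, $N_n$ is the supremum of their number over all $\xi>0$ and all distributions of $\pi$ with $n$ values.

We measure money in units of $\mc I$ and replace $Z$ by $E[\pi]Z/((r-\alpha)\mc I)$. This does not affect the count. Put
\[
X=\pi/E[\pi],\qquad \eta=\xi/E[\pi],\qquad k=1-\theta .
\]
Then $E[X]=1$. We call the values $x_1<\dots<x_n$ of $X$ \emph{outcomes}, and denote their probabilities by $p_1,\dots,p_n$. After outcome $x$, imitation at demand $z$ is worth $xz-k$ and innovation is worth $z-1$. Simultaneous investment gives each firm $C(z)=z-1$.

\section{The payoff functions}
\label{sec:payoffs}

Let $\mc G f=\frac12\sigma^2z^2f''+\alpha zf'$. The solutions of $\mc Gf=rf$ are the linear combinations of $z^\gamma$ and $z^\beta$, where $\gamma>1$ and $\beta<0$ are the roots of $\frac12\sigma^2\lambda(\lambda-1)+\alpha\lambda=r$. We write
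\[
a=\gamma-1,\qquad b=1-\beta,\qquad c=1+\frac1a,\qquad d=\frac1a+\frac1b,\qquad x_0=k^{a/\gamma}.
\]
Every pair $a>0$, $b>a+1$ comes from a market: take $\sigma=1$, $\alpha=(b-a-1)/2$ and $r=(a+1)(b-1)/2$.

\subsection{The follower's payoff: $F(z)$}

We have $F=E[F_X]$, where
\[
F_x(z)=\sup_\tau E_z\big[e^{-r\tau}\max\{xZ_\tau-k,\;Z_\tau-1\}\big].
\]
Call an outcome \emph{low} if $x\leq x_0$, \emph{intermediate} if $x_0<x<1$ and \emph{high} if $x\geq1$. Let $z_1(x)=c$ for low outcomes and $z_1(x)=ck/x$ for the others. For $0<w<\bar w:=\gamma^{-1}\ln(1/k)$, define
\begin{equation}
\label{eq:param}
\varphi=d\,\frac{1-ke^{\gamma w}}{e^{\gamma w}-e^{\beta w}},\qquad
z_3=c+\varphi e^{\beta w},\qquad z_2=z_3e^{-w},\qquad x=\frac{ck+\varphi}{z_2}.
\end{equation}

\begin{lemma}
\label{lem:follower}
The map $w\mapsto x$ is a decreasing diffeomorphism from $(0,\bar w)$ onto $(x_0,1)$. As functions of $x$, both $z_2$ and $z_3$ have positive derivatives and tend to infinity as $x\uparrow1$, and
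\[
ck<z_1(x)<ck^{1/\gamma}<z_2(x)<z_3(x).
\]
After an intermediate outcome, it is optimal to imitate on $[z_1(x),z_2(x)]$, innovate on $[z_3(x),\infty)$ and wait elsewhere. After a high (low) outcome, it is optimal to imitate (innovate) on $[z_1(x),\infty)$ and wait elsewhere. Each $F_x$ is convex and continuously differentiable.
\end{lemma}

\begin{proof}
A function $H=A_1z^\gamma+A_2z^\beta$ is tangent to the line $\ell z-K$ at $y$ if and only if
\begin{equation}
\label{eq:tangent}
(a+b)A_1y^\gamma=b(\ell y-cK+dK),\qquad (a+b)A_2y^\beta=a(\ell y-cK).
\end{equation}
By \eqref{eq:param}, we have $xz_2-ck=\varphi$, $z_3-c=\varphi e^{\beta w}$ and $z_3-c+d=(\varphi+dk)e^{\gamma w}$. Hence one such function $H_w$, with $A_1,A_2>0$, is tangent to $xz-k$ at $z_2$ and to $z-1$ at $z_3$.

Let a dot denote differentiation in $w$. Directly from \eqref{eq:param}, $\dot\varphi$, $\dot z_3$ and $\dot z_2$ are negative. Differentiating the tangency conditions gives
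\[
\dot H_w(z_3)=0,\qquad \dot H_w'(z_3)=-H_w''(z_3)\dot z_3>0,\qquad \dot H_w(z_2)=\dot x z_2 .
\]
A nonzero combination of $z^\gamma$ and $z^\beta$ has at most one zero, so $\dot x<0$. As $w\downarrow0$, we have $\varphi\to\infty$ and $x\to1$. As $w\uparrow\bar w$, we have $z_2\to ck^{1/\gamma}=ck/x_0$ and $x\to x_0$. This proves the claims about the thresholds.

Define a candidate value function as the stated reward on the investment set, as $H_w$ on $(z_2,z_3)$ when $x$ is intermediate, and as a multiple of $z^\gamma$ on $(0,z_1)$, continuous at $z_1$. By \eqref{eq:tangent}, it is continuously differentiable, and it is convex. It therefore lies above its tangents, and so above both rewards. (For low $x$, use that $x_0z-k$ is tangent at $ck^{1/\gamma}$.) On the investment set it equals a line $\ell z-K$ with $\ell z\geq cK$, and
\[
(r-\mc G)(\ell z-K)=(r-\alpha)\ell z-rK>0,
\]
because $r/(r-\alpha)=c(1-1/b)$. By It\^o's formula, the discounted candidate is a nonnegative supermartingale, and a bounded martingale until the investment set is reached. Hence the candidate is $F_x$.
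\end{proof}

We call $z_1(x)$, and $z_2(x)$, $z_3(x)$ when they are defined, the \emph{thresholds} of $x$, and we call $w$ the \emph{width} of an intermediate outcome. As in~\cite{DS}, the follower uses the policy of Lemma~\ref{lem:follower}, also in the borderline case $x=x_0$.

\subsection{The leader's payoff: $L(z)$}

If $\tau_x$ is the follower's investment time, then $L(z)=z-1+\eta E[M_X(z)]$, where
\[
M_x(z)=(r-\alpha)E_z\Big[\int_0^{\tau_x}e^{-rt}Z_t\,dt\Big]=z-E_z\big[e^{-r\tau_x}Z_{\tau_x}\big]\in[0,z].
\]
This function vanishes where the follower invests, and $z-M_x(z)$ solves $\mc Gf=rf$ where the follower waits. Hence, on the \emph{lower waiting interval} $(0,z_1(x))$,
\begin{equation}
\label{eq:lower}
M_x(z)=z(1-u^a),\qquad M_x'(z)=1-\gamma u^a,\qquad u=z/z_1(x).
\end{equation}
On the \emph{upper waiting interval} $(z_2(x),z_3(x))$, with $s=\ln(z/z_2(x))$,
\begin{equation}
\label{eq:upper}
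\begin{aligned}
M_x(z)&=z\psi_w(s),\qquad \psi_w(s)=1-Ue^{-a(w-s)}-Ve^{-bs},\\
M_x'(z)&=1-\gamma Ue^{-a(w-s)}+(b-1)Ve^{-bs},
\end{aligned}
\end{equation}
where $\psi_w(0)=\psi_w(w)=0$ gives
\[
U=\frac{1-e^{-bw}}{1-e^{-(a+b)w}}\in(0,1),\qquad V=\frac{1-e^{-aw}}{1-e^{-(a+b)w}}\in(0,1).
\]
Thus $M_x>0$ and $M_x''<0$ on each waiting interval, and $M_x'$ has a strictly positive jump at each threshold. For intermediate $x$, $M_x(z)$ is jointly continuous.

\subsection{Comparing the payoffs}
\label{sec:cells}

Put $R_x(z)=F_x(z)-(xz-k)\geq0$. Since $E[X]=1$,
\begin{equation}
\label{eq:D}
D(z):=L(z)-F(z)=-\theta+\eta E[M_X(z)]-E[R_X(z)].
\end{equation}
On the lower waiting interval, $R_x(0+)=k$ and
\begin{equation}
\label{eq:R}
-R_x'(z)=\begin{cases}x-u^a&\text{if $x$ is low,}\\ x(1-u^a)&\text{otherwise.}\end{cases}
\end{equation}

Since $D(0+)=-1$, every preemption interval has a left endpoint $y>0$, with $D(y)=0$. We call it an \emph{entry point}. By \eqref{eq:D},
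\begin{equation}
\label{eq:entry}
\eta E[M_X(y)]\geq\theta\quad\text{at every entry point $y$.}
\end{equation}
The distinct thresholds $y_1<\dots<y_J$ of $x_1,\dots,x_n$ divide the demand axis into the \emph{cells} $(0,y_1),[y_1,y_2),\dots,[y_J,\infty)$. On each cell $L$ is concave and $F$ is convex, so $D$ is concave. Consequently, \emph{each cell contains at most one entry point, and $D'(y+)>0$ at every entry point}. By \eqref{eq:entry}, the last cell contains none.

\begin{remark}
If the follower can only imitate, every outcome has the single threshold $ck/x$. The same argument then gives at most $n$ preemption intervals.
\end{remark}

\begin{example}
\label{ex:three}
Let $\alpha=0.02$, $\sigma=0.2$, $r=0.08$ and $\theta=4/5$, so that $\gamma=2$ and $\beta=-2$. Take $\eta=9$ and the equally likely outcomes $x_1=106/227$ and $x_2=348/227$. Then $x_1$ has width $\ln2$, with $z_2(x_1)=227/225$, and the formulas above give, to three decimals,
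\[
\begin{array}{c|ccccc}
z&1/5&z_1(x_2)&z_1(x_1)/2&z_1(x_1)&3z_2(x_1)/2\\
 &0.200&0.261&0.428&0.857&1.513\\ \hline
D(z)&0.036&-0.032&0.139&-0.800&0.131
\end{array}
\]
This example satisfies the assumptions of~\cite[Section~4.2]{DS}. Hence those assumptions allow a third preemption interval, in addition to the two described there.
\end{example}

\section{The preemption intervals}
\label{sec:count}

We first reduce the construction of preemption intervals to a question about the functions $M_x$. We then find the market used to attain the upper bound, before proving the main result.

\subsection{The case with rare failures}

\begin{lemma}
\label{lem:rare}
Let $S=\sum_{i=1}^{n-1}q_iM_{x_i}$, where the $x_i$ are distinct intermediate outcomes and $q_i>0$. Suppose that there are points $ck\leq y_1<\dots<y_{2N}$ with $S(y_j)<1$ for odd $j$ and $S(y_j)>1$ for even $j$. Then there are a distribution with $n$ outcomes and an $\eta>0$ for which $D(ck/2)>0$ and each $D(y_j)$ has the sign of $S(y_j)-1$. In particular, $N_n\geq N+1$.
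\end{lemma}

\begin{proof}
For small $\varepsilon>0$, let $\eta=\theta/\varepsilon$ and $p_i=\varepsilon q_i$ for $i<n$. Choose $p_n$ and $x_n$ so that the total probability and the mean are $1$. Then $x_n>1$, and $p_n,x_n\to1$ as $\varepsilon\to0$. For $z\geq ck$, we have $M_{x_n}(z)=R_{x_n}(z)=0$, so $D(z)\to\theta(S(z)-1)$ by \eqref{eq:D}. At $ck/2$, the term $\eta p_nM_{x_n}$ tends to infinity, while $E[R_X]\leq k$.
\end{proof}

\subsection{The case with low volatility and cheap imitation}

\begin{lemma}
\label{lem:market}
There are a market, intermediate outcomes $x_1<x_*$ and a number $\mu>0$ with the following properties, where $\zeta_j=z_j(x_*)$.
\begin{enumerate}
\item[(a)] On its lower waiting interval, $M_{x_1}$ has its maximum at $\zeta_1$. On its upper waiting interval, it has its maximum at $\zeta_2$. Both maxima equal $\mu$.
\item[(b)] Let $x$ be any intermediate outcome with $z_2(x)<\zeta_3<z_3(x)$ and $M_x'(\zeta_3)=0$, and put $S_0=M_{x_1}/\mu+M_x/M_x(\zeta_3)$. Then there is a point $y$ such that the following points are strictly increasing and $S_0-1$ has the indicated signs:
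\begin{equation}
\label{eq:table}
\begin{array}{cccccccccc}
ck&1/4&z_1(x)&\zeta_1&z_1(x_1)&\zeta_2&z_2(x)&y&z_3(x_1)&\zeta_3\\ \hline
-&+&-&0&-&0&-&+&-&0
\end{array}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We take
\[
k=\kappa/a,\qquad b=\nu a^2,\qquad (\kappa,\nu)\in[1/4,1]^2,
\]
and let $a\to\infty$. All estimates are uniform in $(\kappa,\nu)$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between two positive constants. The proof has four steps.

\medskip
\emph{1. Preliminary estimates.} Let $w=\omega/a$ with $\omega\in[1/2,1]$. Then $w<\bar w$ for large $a$, and $e^{\beta w}=O(e^{-a/8})$. From \eqref{eq:param}, we get $z_3=c+O(e^{-a/8})$ and
\begin{equation}
\label{eq:limits}
a\varphi\to e^{-\omega},\qquad a\ln z_2\to1-\omega,\qquad ax\to\kappa+e^{-\omega},
\end{equation}
uniformly in $\omega$, together with the first derivatives in $\omega$.

Next, consider any widths with $aw\leq\ln2$ and $bw\to\infty$. Then $U\to1$ and $V\asymp aw$. Let $z_2e^s$ be the maximum point of $M_x$ on its upper waiting interval. By \eqref{eq:upper},
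\[
(b-1)Ve^{-bs}=\gamma Ue^{-a(w-s)}-1\asymp a .
\]
Since $b\asymp a^2$, it follows that
\begin{equation}
\label{eq:peak}
Ve^{-bs}=O(1/a),\qquad bs=\ln(bw)+O(1).
\end{equation}

\medskip
\emph{2. Proof of (a).} Let $x_1$ have width $w_1=(\ln2)/a$. By \eqref{eq:peak}, its upper maximum is at $z_2(x_1)e^{s_1}$, where $s_1\sim(\ln a)/(\nu a^2)$. By \eqref{eq:upper}, the height $\mu_2$ of this maximum tends to $1/2$. Define $x_*>x_1$ by $z_2(x_*)=z_2(x_1)e^{s_1}$, and denote its width by $\omega_*/a$. By \eqref{eq:limits}, $\ln2-\omega_*\sim as_1\to0$, and therefore
\[
a\ln\frac{x_*}{x_1}\sim\frac{1/2}{\kappa+1/2}\,a^2s_1\sim\frac{\ln a}{(2\kappa+1)\nu}.
\]
By \eqref{eq:lower}, the lower maximum of $M_{x_1}$ is at $z_1(x_1)\gamma^{-1/a}$. This point is $z_1(x_*)$ exactly when $a\ln(x_*/x_1)=\ln\gamma$. The height of the lower maximum is
\[
\mu_1=\frac{ck}{x_1}\,\gamma^{-1/a}\Big(1-\frac1\gamma\Big)\to\frac{2\kappa}{2\kappa+1}.
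\]
So we need a common zero of the two continuous functions of $(\kappa,\nu)$
\[
f_1=\mu_1-\mu_2\to\frac{2\kappa}{2\kappa+1}-\frac12,\qquad
f_2=\frac{\ln\gamma}{a\ln(x_*/x_1)}-1\to(2\kappa+1)\nu-1 .
\]
For large $a$, $f_1$ is negative on the side $\kappa=1/4$ of the square and positive on the side $\kappa=1$, while $f_2$ is negative on $\nu=1/4$ and positive on $\nu=1$. By the Poincar\'e--Miranda theorem~\cite{Kulpa}, two continuous functions with these boundary signs have a common zero. Fix one for each large $a$. Then (a) holds, with $\mu\to1/2$ and $\kappa\to1/2$.

\medskip
\emph{3. Estimates for the outcome in (b).} It suffices to show that, for an arbitrary choice $x=x(a)$ as in (b), the conclusion holds for large $a$. Since $z_3(x)>\zeta_3$, we have $x>x_*$, so the width $w$ of $x$ satisfies $aw<\ln2$. Write $\zeta_3=z_2(x)e^s$ and $h=M_x(\zeta_3)$.

For large $a$, $\varphi\geq d(e^{-\gamma w}-k)\geq1/(3a)$. Using $z_3(x)<\zeta_3e^w$, we get
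\[
\frac{e^{-bw}}{3a}\leq z_3(x)-c\leq\zeta_3e^w-c=O(w+e^{-a/8}).
\]
If $bw$ were bounded along a subsequence, the right side would be $O(a^{-2})$, which is impossible. Hence $bw\to\infty$. By \eqref{eq:peak}, $bs\to\infty$ and $s=o(w)$. Moreover, $\varphi=O(1/a)$, so
\[
w-s=\ln\big(z_3(x)/\zeta_3\big)\leq\ln\big(z_3(x)/c\big)\leq\varphi e^{\beta w}=o(1/a).
\]
Thus $aw\to0$. Now \eqref{eq:param} gives $a\varphi\to1$, $z_2(x)\to1$ and $ax\to3/2$, so that $z_1(x)\to1/3$. Finally,
\[
h/\zeta_3=1-Ue^{-a(w-s)}-O(1/a).
\]
Since $U\to1$, this gives $h\to0$. Since $U<1$ and $a(1-e^{-a(w-s)})\sim a^2w\to\infty$, it also gives $ah\to\infty$.

\medskip
\emph{4. Proof of (b).} For large $a$, we have $ck<1/4<z_1(x)$ and
\[
S_0(ck)\leq ck\Big(\frac1\mu+\frac1h\Big)\to0,\qquad S_0(1/4)\geq\frac{M_x(1/4)}{h}\to\infty .
\]
Let $y=\zeta_3-a^{-5}$. We have $\zeta_3-z_3(x_1)=O(e^{-a/8})$, while $a^2(\zeta_3-z_2(x))\to\infty$ because $bs\to\infty$. Hence $z_2(x)<y<z_3(x_1)$. The rest of the ordering in \eqref{eq:table} follows from $x_1<x_*<x$ and Lemma~\ref{lem:follower}.

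By \eqref{eq:upper}, $M_{x_1}'\sim-a$ uniformly on $[y,z_3(x_1))$, so $M_{x_1}(y)\sim a^{-4}$. Also by \eqref{eq:upper}, $M_x''=O(a^4)$ on the upper waiting interval of $x$, so $M_x(y)=h-O(a^{-6})$. As $1/h=o(a)$,
\[
S_0(y)=1+(2+o(1))a^{-4}>1 .
\]
At $z_1(x_1)$, both terms of $S_0$ vanish. At each of the six remaining points in \eqref{eq:table}, one term vanishes. The other is strictly concave on the waiting interval containing the point, with maximum $1$ at $\zeta_1$, $\zeta_2$ or $\zeta_3$. This gives the remaining signs.
\end{proof}

\subsection{The sharp bounds}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
In every market and for every $n\geq2$,
\[
2n-2\leq N_n\leq3n-3 .
\]
There is a market in which $N_n=3n-3$ for all $n\geq2$. For every $(\alpha,\sigma,r)$, there is a $\theta_0>0$ such that $N_n=2n-2$ for all $n\geq2$ whenever $\theta<\theta_0$.
\end{theorem}

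\begin{proof}
We treat the four claims in turn. Let $n_l$, $n_m$ and $n_h$ be the numbers of low, intermediate and high outcomes. Since $x_1<1<x_n$, we have $n_h\geq1$ and $n_l+n_m\geq1$.

\medskip
\emph{1. There are at most $3n-3$ preemption intervals.}

By Section~\ref{sec:cells}, there are no more entry points than distinct thresholds. All low outcomes share the threshold $c$. So if $n_l\geq1$, there are at most $1+n_h+3n_m\leq3n-4$ thresholds. If $n_l=0$, there are at most $n_h+3n_m\leq3n-2$. In that case $[z_1(x_1),z_2(x_1))$ is a bounded cell on which the follower imitates after every outcome. By \eqref{eq:entry}, it contains no entry point.

\medskip
\emph{2. In every market, $N_n\geq2n-2$.}

Let $x_1$ have width $w$, put $y=z_2(x_1)$, and define $x_i$ by
\[
z_2(x_i)=ye^{2(i-1)w/3},\qquad i=1,\dots,n-1 .
\]
Let $w\to0$. By \eqref{eq:param}, $z_2$ is asymptotic to $d\theta/(a+b)$ divided by the width. Hence the widths of all the $x_i$ are asymptotic to $w$. Also, $U\to b/(a+b)$ and $V\to a/(a+b)$, so $\psi_w''\to-ab$ uniformly on $[0,w]$. As $\psi_w$ vanishes at both endpoints, we obtain for each fixed $v$
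\[
\frac{2}{ab\,yw^2}\sum_{i=1}^{n-1}M_{x_i}(ye^{wv})\to\Phi(v):=\sum_{i=0}^{n-2}g(v-2i/3),
\]
where $g(v)=\max\{v(1-v),0\}$. We have $\Phi(0)=0$. For $j=3,4,\dots,4n-5$, the value $\Phi(j/6)$ is $2/9$ if $j$ is even, and $1/4$ or $5/18$ if $j$ is odd. Since $2/9<17/72<1/4$, Lemma~\ref{lem:rare} applies for small $w$, with $N=2n-3$ and all weights equal to $144/(17ab\,yw^2)$.

\medskip
\emph{3. In the market of Lemma~\ref{lem:market}, $N_n=3n-3$.}

For $n=2$, apply Lemma~\ref{lem:rare} to $(1+\lambda)M_{x_1}/\mu$, with $\lambda>0$ small, at the points $ck<\zeta_1<z_1(x_1)<\zeta_2$.

Now let $m=n-3\geq0$. For small $\rho>0$, put
\[
\lambda=\rho^{4m+1},\qquad t_i=\rho^{2(m+1-i)},\qquad q_i=t_i/\rho,\qquad i=1,\dots,m .
\]
We use the following combination of $n-1$ outcomes:
\begin{equation}
\label{eq:S}
S=\frac{1+\lambda}{\mu}M_{x_1}+\sum_{i=1}^mq_iM_{x_*+t_i}+qM_x .
\end{equation}

We first choose $q$ and $x$. For any intermediate outcome, let $\widetilde M$ denote the expression \eqref{eq:upper} for $M$, extended to all $z>0$. Put $T=\sum_iq_i\widetilde M_{x_*+t_i}$. Near $\zeta_3$, the function $T$ and its first two derivatives are $O(\rho)$. The outcomes $x$ with $z_2(x)<\zeta_3<z_3(x)$ form an open interval $\Lambda$ with left endpoint $x_*$. On $\Lambda$, the ratio $M_x'(\zeta_3)/M_x(\zeta_3)$ is continuous. It tends to $-\infty$ at the left end, where $z_3(x)\downarrow\zeta_3$, and to $+\infty$ at the right end, where $z_2(x)\uparrow\zeta_3$. Hence we can choose $x\in\Lambda$, and then $q>0$, so that
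\begin{equation}
\label{eq:retune}
(qM_x+T)(\zeta_3)=1+\lambda,\qquad (qM_x+T)'(\zeta_3)=0 .
\end{equation}
The required ratio tends to $0$ with $\rho$, so $x$ stays in a compact subset of $\Lambda$. Along a sequence $\rho\to0$, we therefore have $x\to\bar x\in\Lambda$, with $M_{\bar x}'(\zeta_3)=0$ and $q\to1/M_{\bar x}(\zeta_3)$. Then $S$ converges pointwise to the function $S_0$ that Lemma~\ref{lem:market}(b) associates with $\bar x$. In particular, $S-1$ eventually has the seven nonzero signs in the table \eqref{eq:table} for $\bar x$.

Next, we examine $S$ near the three zeros in that table. We claim that for $j=1,2,3$ there are constants $K_j,C_j>0$ such that
\begin{equation}
\label{eq:local}
S\big(z_j(x_*+t)\big)-1=\lambda-(K_j+o(1))t^2+(C_j+o(1))\sum_{i=1}^mq_i(t-t_i)^+
\end{equation}
as $\rho\to0$, uniformly for $0\leq t\leq2\rho^2$.

For $j=1,2$, the last term of \eqref{eq:S} vanishes near $\zeta_j$. The first term has a nondegenerate maximum $1+\lambda$ at $\zeta_j$, and $z_j'(x_*)\neq0$. This gives the first two terms of \eqref{eq:local}. Since $z_1$ decreases and $z_2$ increases, the point $z_j(x_*+t)$ lies in a waiting interval of $x_*+t_i$ exactly when $t>t_i$. The expressions \eqref{eq:lower} and \eqref{eq:upper} are smooth in $(x,z)$ and have simple zeros at the thresholds. Hence
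\[
M_{x_*+t_i}\big(z_j(x_*+t)\big)=(C_j+o(1))(t-t_i)^+ ,
\]
where $C_j$ is $|z_j'(x_*)|$ times the jump of $M_{x_*}'$ at $\zeta_j$. For $j=3$, the first term of \eqref{eq:S} vanishes near $\zeta_3$, and there
\[
S=(qM_x+T)+\sum_{i=1}^mq_i\big(M_{x_*+t_i}-\widetilde M_{x_*+t_i}\big).
\]
The first bracket satisfies \eqref{eq:retune}, and its second derivative tends to $M_{\bar x}''(\zeta_3)/M_{\bar x}(\zeta_3)<0$ as $\rho\to0$ and $z\to\zeta_3$. At $z_3(x_*+t)$, the $i$th difference is zero for $t\leq t_i$. For $t>t_i$ it is $-\widetilde M_{x_*+t_i}$, which equals $(C_3+o(1))(t-t_i)$. This proves \eqref{eq:local}.

At $t=0$, the right side of \eqref{eq:local} is $\lambda>0$. We have $\lambda\leq\rho t_i^2$, and $q_l\leq\rho t_i$ for $l<i$. So at $t=t_i$, the right side is $-(K_j+o(1))t_i^2<0$. At $t=2t_i$ it is positive, because $q_it_i=t_i^2/\rho$ dominates the quadratic term. Thus the sign alternates along
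\[
0<t_1<2t_1<\dots<t_m<2t_m .
\]
Each zero in \eqref{eq:table} is therefore replaced by a pattern $+,-,\dots,-,+$ with $m+1$ plus signs. In total we have an alternating sequence, beginning with a minus sign at $ck$, with $3(m+1)+2=3n-4$ plus signs. By Lemma~\ref{lem:rare}, $N_n\geq3n-3$.

\medskip
\emph{4. For small $\theta$, $N_n\leq2n-2$.}

Fix $(\alpha,\sigma,r)$ and let $\theta\to0$. All estimates below are uniform in $n$, in $\eta$ and in the distribution. Let $z_+$ be the smallest of the thresholds $z_2(x_i)$ of the intermediate outcomes and, if $n_l\geq1$, the threshold $c$.

First, for small $\theta$ there is no entry point in $[ck,z_+)$. Suppose that $y$ is one. After an outcome with $z_1(x)\leq y$, the follower imitates on a right neighborhood of $y$, so this outcome contributes nothing to $D'(y+)$. Every other outcome has $x<1$ and $u=y/z_1(x)\in[k,1)$. By \eqref{eq:lower} and \eqref{eq:entry},
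\[
\eta\geq\frac{\theta}{c(1-k^a)}\to\frac1\gamma .
\]
By \eqref{eq:lower} and \eqref{eq:R}, each of these outcomes has
\[
\eta M_x'(y)-R_x'(y)\leq\eta(1-\gamma k^a)+1-k^a<0
\]
for small $\theta$. This contradicts $D'(y+)>0$.

At most $n_h+1$ cells meet $(0,ck)$. The number of bounded cells in $[z_+,\infty)$ is at most $2n_m$ if $n_l\geq1$, and at most $2n_m-1$ if $n_l=0$. Hence there are at most $2n-2$ entry points, unless $n_l=0$, $n_h=1$ and all these bounds are attained. In that case, with $z_H=ck/x_n$, each of
\[
(0,z_H),\qquad [z_H,ck),\qquad [z_+,\infty)
\]
contains an entry point. Suppose that this happens along a sequence $\theta\to0$. By concavity of $D$ on the first two intervals,
\begin{equation}
\label{eq:kink}
D(z_H)\leq0,\qquad D'(z_H-)<0<D'(z_H+).
\end{equation}

Every width satisfies $w<\bar w=O(\theta)$. From $|\psi_w''|\leq a^2+b^2$ we get $\psi_w=O(w^2)$, and \eqref{eq:param} gives $z_3\leq c+d\theta/(\gamma w)$. So $M_x=O(\theta^2)$ on all upper waiting intervals. Applying \eqref{eq:entry} to the entry point in $[z_+,\infty)$ shows that $\eta\to\infty$.

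At $z_H$, the variable $u$ in \eqref{eq:lower} equals $x/x_n$. By \eqref{eq:R} and $D'(z_H-)<0$,
\[
1/\gamma<E\big[(X/x_n)^a\big]\leq p_n+x_n^{-a}\leq x_n^{-1}+x_n^{-a}.
\]
Thus $x_n$ is bounded, and $z_H$ is bounded away from $0$. Similarly, $D'(z_H+)>0$ implies $\gamma(x_0/x_n)^a<1+1/\eta$. As $x_0\to1$, this keeps $x_n$ bounded away from $1$. Since $E[X]=1$, we have $p_n(x_n-1)\leq1-x_0$, so $p_n\to0$. It follows that
\[
E[M_X(z_H)]\geq(1-p_n)z_H(1-x_n^{-a})
\]
is bounded away from $0$. But $E[R_X(z_H)]\leq k$ by \eqref{eq:R}, so $D(z_H)\to\infty$. This contradicts \eqref{eq:kink} and completes the proof.
\end{proof}

\begin{remark}
The tangencies in Lemma~\ref{lem:market} are only a tool. For each $n$, the final example is described by finitely many strict inequalities for $D$. Its $3n-3$ intervals therefore survive small changes in the market, the outcomes, their probabilities and $\xi$.
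\end{remark}

\subsection{The timing of investment}

In the timing game, each firm plans a possibly randomized stopping time. The earlier firm receives $L$ and the later one $F$, while a tie gives both $C\leq\min\{L,F\}$. Once strategies are extended by the coordination device of~\cite{FT}, every subgame starting in a preemption interval has an equilibrium with immediate investment and payoff $F$ to both firms; see~\cite[Proposition~3.1]{RS}.

Dahl and Stokkereit~\cite{DS} observe that, depending on the parameters, there may be a ``vacuum'' without investment between their two intervals. The next result shows that there is one whenever $L<F$ somewhere between two preemption intervals.

\begin{proposition}
\label{prop:vacuum}
Let $(y_-,y_+)$ be a component of $\{L<F\}$ with $0<y_-<y_+<\infty$. It contains a nonempty open interval of demand levels at which investing at once is not a best reply to any randomized stopping time of the other firm.
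\end{proposition}

\begin{proof}
Since $D(y_\pm)=0$ and $D<0$ in between, $D$ is not concave on $(y_-,y_+)$. So this interval contains a threshold $y$, and $L'(y-)<L'(y+)$. Take the solution of $\mc GH=rH$ with value $L(y)$ at $y$ and slope strictly between these derivatives. For small $\varepsilon>0$, it lies strictly below $L$ on $0<|z-y|\leq2\varepsilon$, and strictly below $F$ on $|z-y|\leq2\varepsilon$. Adding a small positive multiple of $z^\gamma$, we obtain a solution $H$ with
\[
H<F\ \text{ for }|z-y|\leq2\varepsilon,\qquad H<L\ \text{ for }\varepsilon\leq|z-y|\leq2\varepsilon,
\]
and with $H>L$ on an open interval $O\subset(y-\varepsilon,y+\varepsilon)$.

Let $Z_0=z\in O$, and let $\tau'$ be the other firm's plan. The exit times from $(y-\delta,y+\delta)$, for $\varepsilon\leq\delta\leq2\varepsilon$, are finite and pairwise distinct. Hence one of them, say $\tau$, coincides with $\tau'$ with probability zero. The plan $\tau$ yields at least
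\[
E_z\big[e^{-r(\tau\wedge\tau')}H(Z_{\tau\wedge\tau'})\big]=H(z)>L(z),
\]
whereas investing at once yields at most $L(z)$.
\end{proof}

In the examples attaining the bounds of Theorem~\ref{thm:main}, Lemma~\ref{lem:rare} places a point with $L<F$ between any two preemption intervals. Thus the $3n-3$ intervals of the extremal example alternate with $3n-4$ vacuums.

\section{Conclusion}
\label{sec:conclusion}

We have counted the preemption intervals in a duopoly where the leader reveals one of $n$ profit levels and the follower may imitate or innovate. For any given market, the largest possible number lies between $2n-2$ and $3n-3$. The lower value is exact when the imitation discount is small, and the upper value is attained in a market with low volatility and cheap imitation.

The examples for general $n$ use rare failures and a large monopoly benefit, while Example~\ref{ex:three} reaches the bound for $n=2$ with equal probabilities. We have not determined $N_n$ for every market, nor the maximum when $n\geq3$ outcomes are required to be equally likely.

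\end{document}
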